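\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage[many]{tcolorbox}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}[thm]{Definition}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{Characterization of linearly convergent algorithms that are exactly Riemannian gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which linearly convergent analytic algorithms, run with a small step size, coincide with Riemannian gradient descent on an entire sublevel set of their objective. This happens if and only if the Hessian at the minimizer is positive definite and the Jacobian of the algorithm is self-adjoint with respect to it. The metric can be chosen so that its curvature is negative and the objective is geodesically weak-strongly-convex. For large step sizes the characterization fails, because of a topological obstruction.
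\end{abstract}

\begin{keyword}
Riemannian gradient descent; Linear convergence; Geodesic weak-strong-convexity; Retractions; Backward error analysis.
\end{keyword}

\end{frontmatter}

\section{Introduction}

The success of an algorithm on a nonconvex problem can often be explained by a change of geometry. The symmetric eigenvalue problem is an example: on the Grassmann manifold it is geodesically weak-strongly-convex, and this accounts for the linear convergence of steepest descent [\cite{AV22}]. \cite{Al24} conjectured that linear convergence always comes from such a hidden convexity. He proved this for Riemannian gradient descent, when its steps contract the distance to the minimizer. For other algorithms, he proposed to find a metric that turns them into Riemannian gradient descent, and he did so for gradient descent with a constant preconditioner. This leaves the following question:
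\begin{tcolorbox}
Which linearly convergent algorithms for minimizing a function $f$ have the form $x\mapsto\exp_x(-\eta\grad f(x))$ for some Riemannian metric?
\end{tcolorbox}
We answer it for analytic algorithms with a small step size (Theorem~\ref{thm:main}). A condition on two matrices at the minimizer is necessary. It is also sufficient on any compact sublevel set where the algorithm converges linearly, however nonconvex this set is. The representation is exact and keeps the objective and the dimension. In the same metric, the curvature is negative, $f$ is weak-strongly-convex and each step contracts the distance to the minimizer. The result covers mirror descent, natural gradient descent, proximal steps and gradient descent with retractions (Appendix~\ref{app:ex}). The restriction on the step size cannot be removed (Theorem~\ref{thm:large}).

The closest earlier results concern continuous time. \cite{BCF12} showed that a vector field with a strict Lyapunov function is a gradient field away from its equilibria, and \cite{BM22} found the symmetry condition under which the metric extends to the equilibria. There the equation for the metric is linear and pointwise, so local solutions can be glued by a partition of unity. The equation is still pointwise if one asks for an update $x-\eta\, g(x)^{-1}\nabla f(x)$, as in [\cite{RM15,SSK24}]. With the exponential map it is nonlinear and nonlocal: the metric at one point affects every step whose geodesic passes through that point.

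In discrete time, mirror descent is known to be approximated by reparametrized gradient descent for suitable mirror maps [\cite{AW20,GLH22}]. Backward error analysis [\cite{HLW06}] compares one-step methods through formal series, which diverge in general. \cite{LA23} unify many algorithms exactly, but they replace the squared distance by a general cost. Finally, \cite{BCR26} proved that smooth Polyak--\L{}ojasiewicz functions on contractible manifolds are geodesically convex in some metric. Their metric is not tied to a given algorithm.

\section{Basic notions and background}

Throughout, $M$ is a real-analytic manifold of dimension $n$, and $f:M\to\mathbb R$ is analytic with a unique global minimizer $x^*$. We normalize $f(x^*)=0$ and write $H$ for the Hessian at $x^*$. We fix $b>0$ such that
\[
K=\{x\in M: f(x)\le b\}
\]
is compact. ``For small $\eta$'' means for all $\eta$ in some interval $(0,\eta_0)$.

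\begin{definition}
An \emph{algorithm} is an analytic map $(\eta,x)\mapsto T_\eta(x)\in M$, defined near $\{0\}\times M$ in $\mathbb R\times M$, with $T_0=\mathrm{id}$. It \emph{converges linearly} on $K$ if there is $c>0$ such that, for small $\eta$,
\begin{equation}\label{eq:lin}
f(T_\eta(x))\le(1-c\eta)f(x),\qquad x\in K.
\end{equation}
\end{definition}

The \emph{direction field} of the algorithm is $V=-\partial_\eta T_\eta|_{\eta=0}$. We write $\partial_V$ for the derivative along $V$ and $\Phi_t$ for the flow of $-V$. Inequality \eqref{eq:lin} gives $T_\eta(x^*)=x^*$ and
\begin{equation}\label{eq:descent}
\partial_Vf\ge cf\quad\text{on }K.
\end{equation}
Hence the flow preserves $K$ and contracts it to $x^*$.

\begin{definition}
The map $T_\eta$ \emph{is Riemannian gradient descent} on a set if there is a smooth metric, defined on an open neighborhood of that set, such that
\begin{equation}\label{eq:rgd}
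T_\eta(x)=\exp_x(-\eta\grad f(x))
\end{equation}
at every point $x$ of the set.
\end{definition}

We call $K$ \emph{geodesically convex} if any two of its points are joined by exactly one geodesic inside $K$. The symbols $\log$ and $\dist$ then refer to this geodesic. The next notion is the one used in [\cite{Al24}].

\begin{definition}
The function $f$ is \emph{geodesically weak-strongly-convex} on $K$, with parameters $a,\mu>0$, if for all $x\in K$
\[
f(x)\le\frac1a\langle\grad f(x),-\log_x(x^*)\rangle-\frac\mu2\dist^2(x,x^*).
\]
\end{definition}

Our criterion is the discrete counterpart of the condition in [\cite{BM22}, Corollary 2.5].

\begin{definition}
An algorithm that fixes $x^*$ is \emph{symmetric} if $H$ is positive definite and $H\,DT_\eta(x^*)$ is a symmetric matrix for small $\eta$.
\end{definition}

This does not depend on the coordinates. Its necessity is elementary.

\begin{prop}\label{prop:nec}
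Suppose that an algorithm converges linearly on $K$ and is Riemannian gradient descent near $x^*$ for small $\eta$. Then it is symmetric.
\end{prop}
\begin{pf}
Fix $\eta$ and let $G$ be the metric at $x^*$. Differentiating \eqref{eq:rgd} gives $H\,DT_\eta(x^*)=H-\eta HG^{-1}H$, which is symmetric.

Near $x^*$, Taylor's formula along the geodesic gives $f(x)-f(T_\eta(x))\le C\|\grad f(x)\|^2$. By \eqref{eq:lin}, $\|\grad\sqrt f\|$ is then bounded below on a punctured neighborhood of $x^*$. The gradient flow from $x$ to $x^*$ therefore has length $O(\sqrt{f(x)})$. Thus $f$ grows quadratically and $H$ is positive definite. \qed
\end{pf}

\section{Main result}\label{sec:main}

The converse rests on two results, both proved in Appendix~\ref{app:proofs}. The first gives a good geometry for the direction field. The existence of a smooth metric with $V=\grad f$ is due to \cite{BM22}. We also need analyticity, negative curvature and convexity.

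\begin{lemma}\label{le:metric}
Let $V$ be the direction field of a symmetric algorithm that converges linearly on $K$. There are an analytic metric $g$ near $K$ and a number $L>0$ such that $V=\grad f$, all sectional curvatures are negative, and $\Hess e^{Lf}$ is positive definite on $K$.
\end{lemma}

For this metric, \eqref{eq:rgd} holds up to an error $O(\eta^2)$. The second result removes the error completely, and it is the core of the paper.

\begin{thm}\label{thm:exact}
Consider a symmetric algorithm whose direction field is the gradient of $f$ for an analytic metric $g$. Let $K'$ be a compact set of points whose trajectories under $\Phi_t$ converge to $x^*$. Then there are a neighborhood $W$ of $K'$ and, for small $\eta$, analytic embeddings $\varphi_\eta:W\to M$ such that:
\begin{itemize}
\item $\varphi_\eta=\mathrm{id}+O(\eta)$ in every $C^k$ norm;
\item $T_\eta$ is Riemannian gradient descent on $K'$ for the metric $g_\eta=\varphi_\eta^*g$.
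\end{itemize}
\end{thm}

Equivalently, $\varphi_\eta$ maps the iterates of the algorithm to the iterates of geodesic gradient descent for $f\circ\varphi_\eta^{-1}$ in the original metric $g$. The two sequences have the same objective values.

\begin{tcolorbox}
\begin{thm}\label{thm:main}
For an algorithm that converges linearly on $K$, the following are equivalent.
\begin{enumerate}
\item[(i)] For small $\eta$, the map $T_\eta$ is Riemannian gradient descent near $x^*$.
\item[(ii)] The algorithm is symmetric.
\item[(iii)] For small $\eta$, the map $T_\eta$ is Riemannian gradient descent on all of $K$, for an analytic metric $g_\eta$.
\end{enumerate}
In that case $g_\eta$ can be chosen so that its sectional curvatures are negative, $K$ is geodesically convex, $f$ is geodesically weak-strongly-convex on $K$ with parameters $a,\mu$ independent of $\eta$, and for all $x\in K$
\[
\dist^2(T_\eta(x),x^*)\le\Big(1-\frac{a\mu\eta}{2}\Big)\dist^2(x,x^*).
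\]
\end{thm}
\end{tcolorbox}
\begin{pf}
Clearly (iii) implies (i), and (i) implies (ii) by Proposition~\ref{prop:nec}. Assume (ii). Take $g$ from Lemma~\ref{le:metric}, and apply Theorem~\ref{thm:exact} on the domain of $g$ with $K'=K$. This gives (iii).

Since $g_\eta\to g$ in $C^2$, the following hold for $g_\eta$ on a fixed neighborhood of $K$, with constants independent of small $\eta$. The sectional curvatures are negative and bounded below, $\|\Hess f\|\le\gamma$, and $\Hess e^{Lf}\ge m\,g_\eta$ with $m>0$.

In particular, $K$ has strictly convex boundary. So its shortest paths are geodesics, and as a length space it is complete and locally CAT(0). It is also contractible. By the Cartan--Hadamard theorem [\cite{BH99}, Theorem II.4.1], a complete, simply connected, locally CAT(0) length space is CAT(0). Thus geodesics in $K$ are determined by their endpoints.

Strong convexity of $e^{Lf}$ along the geodesic from $x$ to $x^*$ gives
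\begin{align*}
&Le^{Lf(x)}\langle\grad f(x),-\log_x(x^*)\rangle\\
&\qquad\ge e^{Lf(x)}-1+\frac m2\dist^2(x,x^*).
\end{align*}
We have $e^{Lf}-1\ge Lf\ge0$ and $e^{Lf}\le e^{Lb}$. Hence $f$ is weak-strongly-convex with $a=e^{-Lb}$ and $\mu=m/L$.

Finally, the geodesic in \eqref{eq:rgd} stays in $K$, because $e^{Lf}$ is convex along it. By Hessian comparison, the lower curvature bound gives $\Hess\frac12\dist^2(\cdot,x^*)\le\zeta g_\eta$ on $K$ for a constant $\zeta$. Also $\|\grad f(x)\|\le\gamma\dist(x,x^*)$. Taylor's formula along the geodesic and weak-strong-convexity now yield
\[
\dist^2(T_\eta(x),x^*)\le(1-a\mu\eta+\zeta\gamma^2\eta^2)\dist^2(x,x^*).
\]
For small $\eta$ this is the stated contraction. \qed
\end{pf}

\begin{remark}
The metric depends on $f$, on the algorithm and on $\eta$. The threshold $\eta_0$ also depends on $K$, and our proof gives no explicit value for it.
\end{remark}

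\section{Failure of Theorem \ref{thm:main} for large step sizes}\label{sec:large}

Symmetry and linear convergence make sense for any step size. We now show that they are not sufficient in that generality, even for a quadratic objective and an invertible iteration.

Identify $\mathbb R^2$ with $\mathbb C$ and let $f(z)=|z|^2/2$. With $r=|z-1|$, define
\begin{gather*}
\theta(z)=8\pi\Big(\frac{1-r^2}{1+r^2}\Big)^2,\\
\chi_\eta(z)=1+e^{i\eta\theta(z)}(z-1),\qquad T_\eta=e^{-40\eta}\chi_\eta .
\end{gather*}
The maps $\chi_\eta$ form the flow of the field $i\theta(z)(z-1)$, whose norm is $r\theta\le12\pi|1-r|\le12\pi|z|$. Moreover $\theta=O(|z|^2)$. So for every $\eta>0$, the map $T_\eta$ is a real-analytic diffeomorphism of the plane with
\[
|T_\eta(z)|\le e^{-2\eta}|z|,\qquad DT_\eta(0)=e^{-40\eta}I .
\]

\begin{tcolorbox}
\begin{thm}\label{thm:large}
Let $K$ be the disc $|z|\le R$, with $R\ge5e^{40}$. The map $T_\eta$ above is Riemannian gradient descent on $K$ for small $\eta$. The map $T_1$ is not Riemannian gradient descent on $K$ for any smooth metric.
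\end{thm}
\end{tcolorbox}
\begin{pf}
The first claim follows from Theorem~\ref{thm:main}. For the second, suppose that $T=T_1$ satisfies \eqref{eq:rgd} on $K$ for a metric $g$. Put
\begin{gather*}
\Gamma_t(x)=\exp_x(-t\grad f(x)),\qquad 0\le t\le1,\\
w=f-\tfrac12\|\grad f\|^2 .
\end{gather*}
We will show that $dw$ is never a negative multiple of $df$ or of $d(f\circ T)$. This bounds the winding of one of these covectors around the other. The argument adapts the non-crossing property of interpolating maps in optimal transport [\cite{CMS01}].

\emph{Step 1: there are no focal points.} For $H^1$ vector fields $Y$ along $t\mapsto\Gamma_t(x)$ with $Y(1)=0$, consider the index form
\begin{align*}
I_x(Y)={}&\int_0^1\big(\|Y'\|^2-\langle \mathrm{Rm}(Y,\dot\Gamma)\dot\Gamma,Y\rangle\big)dt\\
&-\Hess f(Y(0),Y(0)).
\end{align*}
Its null vectors are the Jacobi fields with $Y(1)=0$ and $Y'(0)=-\Hess f\,Y(0)$. The last condition means that $Y(t)=D\Gamma_t(x)Y(0)$. Since $D\Gamma_1=DT$ is invertible, $I_x$ is nondegenerate.

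In a parallel frame, $I_x$ is a compact perturbation of $\int\|Y'\|^2$ that depends continuously on $x$. Its index is therefore constant on $K$. At $x=0$ we have $\Hess f=(1-e^{-40})g$ and $\int\|Y'\|^2\ge\|Y(0)\|^2$. Hence every $I_x$ is positive definite.

It follows that $D\Gamma_t(x)$ is invertible for all $t$. Otherwise a nonzero Jacobi field as above, vanishing at $t$ and extended by zero, would have $I_x(Y)=0$. By continuity in $t$, $\det D\Gamma_t>0$.

Testing $I_x$ on $Y=(1-t)\dot\Gamma_t$ gives, for $x\ne0$ and $v=\grad f(x)$,
\begin{equation}\label{eq:dw}
dw(v)=\|v\|^2-\Hess f(v,v)>0 .
\end{equation}
So $dw$ is nonzero and is not a negative multiple of $df$.

\emph{Step 2: geodesics do not collide.} Integrating \eqref{eq:dw} along the gradient flow gives $w\ge0$, that is, $\|\grad f(x)\|\le|x|$. Thus $\rho(x)=\min(|x|,R)$ is $1$-Lipschitz for $g$. For $|x|=R$ we obtain
\[
\rho(\Gamma_t(x))\ge(1-t)R,\quad \rho(\Gamma_t(x))\ge|T(x)|-(1-t)R.
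\]
Adding these gives $2\rho(\Gamma_t(x))\ge e^{-40}(R-2)>4$. Hence $\Gamma_t|_K$ has degree one over each point of the disc $|y|\le2$. Its Jacobian is positive, so each such point has exactly one preimage in $K$. Note also that $|x|\le1$ implies $|\Gamma_t(x)|\le2$.

Let $0<|x|\le1$. The first variation formula for the energy and the chain rule give
\begin{align*}
dw(\xi)&=-\langle\dot\Gamma_1(x),DT(x)\xi\rangle,\\
d(f\circ T)(\xi)&=-\langle\dot\Gamma_0(T(x)),DT(x)\xi\rangle .
\end{align*}
Suppose that $d(f\circ T)=-\kappa\,dw$ at $x$, with $\kappa>0$. Then the geodesic from $T(x)$ runs backwards along the geodesic from $x$, namely $\Gamma_t(T(x))=\Gamma_{1-\kappa t}(x)$. At $t=1/(1+\kappa)$ this reads $\Gamma_t(T(x))=\Gamma_t(x)$. Uniqueness of the preimage gives $T(x)=x$, which is false.

\emph{Step 3: winding.} Let $\nabla$ denote the Euclidean gradient. On the real segment $0<z\le1$, the angles from $\nabla f$ to $\nabla w$ and from $\nabla w$ to $\nabla(f\circ T)$ are continuous functions with values in $(-\pi,\pi)$. Since $\nabla f=z>0$ there, a continuous argument of $\nabla(f\circ T)$ oscillates by at most $4\pi$ on the segment.

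On the other hand, $D\chi_1=e^{i\theta}N$, where $N=I+i(z-1)\otimes\nabla\theta$. The matrix $N$ is unipotent, because $\nabla\theta$ is parallel to $z-1$. We have
\[
\nabla(f\circ T)=e^{-80}N^{T}\big(e^{-i\theta}\chi_1(z)\big).
\]
On the segment, $\operatorname{Re}\chi_1>0$. Also, $N^T$ has no negative eigenvalue, so it turns every vector by less than $\pi$. Hence there is a continuous argument within $3\pi/2$ of $-\theta$. As $\theta$ takes all values in $(0,8\pi]$, its oscillation is at least $5\pi$. This is a contradiction. \qed
\end{pf}

\section{Conclusion}

For linearly convergent analytic algorithms with a small step size, being Riemannian gradient descent on a whole sublevel set is decided at the minimizer. When the answer is positive, one negatively curved metric both reproduces the algorithm and makes the problem weak-strongly-convex. This carries out the program of \cite{Al24} for this class of algorithms. For large steps there are global obstructions, and we do not know a complete list of them. We also leave open whether analyticity can be weakened to smoothness.

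\appendix

\section{Spaces of holomorphic functions}\label{app:spaces}

On a suitable complex domain, averaging along the flow gains one derivative in \emph{every} direction. This appendix proves that fact uniformly in the step size.

\textit{Setting.} Here and in Appendix~\ref{app:proofs}, $K$ is a compact set that contains $x^*$, is preserved by $\Phi_t$ for $t\ge0$, and is attracted to $x^*$. For Lemma~\ref{le:metric} it is the sublevel set. For Theorem~\ref{thm:exact} it is the forward orbit of $K'$ together with $x^*$.

In both cases $DV(x^*)=G^{-1}H$ with $G$ symmetric and positive definite. For Theorem~\ref{thm:exact}, take $G=g(x^*)$. For Lemma~\ref{le:metric}, the matrix $H\,DV(x^*)$ is symmetric, and it is positive definite by \eqref{eq:descent}. So we take $G=H(H\,DV(x^*))^{-1}H$.

For large $t$, the map $\Phi_t$ embeds a neighborhood of $K$ in a chart around $x^*$. We may therefore assume that
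\[
K\subset\mathbb R^n,\quad x^*=0,\quad G=I,\quad H=\operatorname{diag}(h_1,\dots,h_n),
\]
with all $h_i>0$. Metrics are now matrix functions, and $\nabla f$ is the vector of partial derivatives. All data extend holomorphically to a conjugation-invariant neighborhood $O$ of $K$ in $\mathbb C^n$. Dot products are extended bilinearly. Constants $C$ never depend on $\eta$ or $t$.

\begin{lemma}\label{le:domain}
There are $\nu,c_0>0$ and a connected, conjugation-invariant open set $\Omega\supset K$, with compact closure in $O$, with the following properties. Let $\delta(z)$ be the distance from $z$ to $\partial\Omega$, and let $\delta_t=\min(1,\delta+t)$. On $\Omega$, for $t\ge0$, $k\ge0$ and small $\eta$:
\begin{enumerate}
\item[(a)] $\Phi_t(\Omega)\subset\Omega$ and $\delta\circ\Phi_t\ge c_0\delta_t$;
\item[(b)] $|D^k\Phi_t|\le C_ke^{-\nu t}$;
\item[(c)] $|D^k(T_\eta^j-\Phi_t)|\le C_k\eta\min(1,t)e^{-\nu t}$ if $t=j\eta$.
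\end{enumerate}
\end{lemma}
\begin{pf}
For some $\nu>0$, the maps $\Phi_t$ and $T_\eta$ are contractions of a small complex ball around $0$, with factors $e^{-2\nu t}$ and $e^{-2\nu\eta}$. So the points whose trajectories stay in $O$ and converge to $0$ form an open set $O'\supset K$.

Let $K_r$ be the open complex $r$-neighborhood of $K$. Choose $r_0$ with $\overline{K_{3r_0}}\subset O'$. Choose $t_0>0$ with $\Phi_t(K_{3r_0})\subset B(0,r_0/2)$ for all $t\ge t_0$. Put $r(\tau)=r_0(1+\tau/t_0)$ and
\[
\Omega=\bigcup_{0\le\tau\le t_0}\Phi_\tau(K_{r(\tau)}).
\]
This set contains $B(0,r_0)$. Hence it contains $\Phi_\tau(K_{r(\tau)})$ for all $\tau\le2t_0$, and it is forward invariant and connected.

Let $z=\Phi_\tau(y)$ with $y\in K_{r(\tau)}$ and $\tau\le t_0$. If $t\ge t_0$, then $\delta(\Phi_t(z))\ge r_0/2$. If $t\le t_0$, then $\Omega$ contains both $\Phi_{\tau+t}(B(y,r_0t/t_0))$ and $\Phi_t(B(z,\delta(z)))$. These flow maps are injective with uniformly bounded inverse Jacobians, so the images contain balls of comparable radii around $\Phi_t(z)$. This proves (a).

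By Cauchy's estimates, it suffices to prove (b) and (c) for $k=0$ on a compact neighborhood of $\overline\Omega$ in $O'$. Then (b) is clear. For (c), note that $|T_\eta(z)-\Phi_\eta(z)|\le C\eta^2|z|$. On bounded time intervals, the discrete Gronwall inequality bounds the error $\epsilon_j=|T^j_\eta-\Phi_{j\eta}|$ by $C\eta t$. After a bounded time both orbits lie in the small ball, where
\[
\epsilon_{j+1}\le e^{-2\nu\eta}\epsilon_j+C\eta^2e^{-2\nu j\eta}.
\]
This gives $\epsilon_j\le C\eta(1+t)e^{-2\nu t}$, and (c) follows. \qed
\end{pf}

\textit{The spaces.} We use H\"older norms of Hardy--Littlewood type. Let $B^0$ and $B^1$ be the Banach spaces of holomorphic functions on $\Omega$ that satisfy $u(\bar z)=\overline{u(z)}$ and have finite norm
\begin{align*}
\|u\|_0&=\sup|u|+\sup\delta^{1/2}|Du|,\\
\|u\|_1&=\sup|u|+\|Du\|_0,
\end{align*}
respectively. We use the same notation for vector-valued functions. Three properties will be needed.

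First, $B^0$ is an algebra. If $F$ is holomorphic and bounded on an $\epsilon$-neighborhood of the range of $u$, the chain rule and Taylor's formula show that $v\mapsto F\circ v$ is smooth near $u$ in $B^0$. The bounds depend only on $\epsilon$, $\sup|F|$ and $\|u\|_0$.

Second, by (a) and (b), composition with $\Phi_t$ is bounded on both spaces, uniformly in $t$.

Third, a bounded sequence in $B^1$ that converges locally uniformly converges in $B^0$. Indeed, $\delta^{1/2}|Du|$ is uniformly small near $\partial\Omega$, we have $|u-u\circ\Phi_t|\le Ct\|u\|_1$, and $\Phi_t(\Omega)$ is relatively compact in $\Omega$ for $t>0$. By Montel's theorem, the inclusion $B^1\subset B^0$ is compact.

For $u\in B^0$ with $u(0)=0$, define
\[
S_\eta u=\eta\sum_{j\ge1}u\circ\Phi_{j\eta},\qquad
\tilde S_\eta u=\eta\sum_{j\ge1}u\circ T_\eta^j .
\]

\begin{lemma}\label{le:avg}
Let $u\in B^0$ with $u(0)=0$, and let $\eta$ be small.
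\begin{enumerate}
\item[(a)] If $\lambda$ is a positive measure on $[0,\infty)$ with $\lambda([0,t])\le t$ for all $t$, then
\[
\Big\|\int u\circ\Phi_t\,d\lambda(t)\Big\|_1\le C\|u\|_0 .
\]
In particular, $\|S_\eta u\|_1\le C\|u\|_0$.
\item[(b)] $\|\tilde S_\eta u-S_\eta u\|_1\le C\eta\|u\|_0$.
\item[(c)] For a fixed $F\in B^0$ that is holomorphic near $\overline\Omega$,
\[
\|\nabla(F\,S_\eta u-S_\eta(Fu))\|_1\le C\|u\|_0 .
\]
\end{enumerate}
\end{lemma}
\begin{pf}
Let $\|u\|_0=1$. Cauchy's estimates give $|u(z)|\le C|z|$ and $|D^ku|\le C_k\delta^{1/2-k}$ for $k\ge1$. By Lemma~\ref{le:domain}, for $k\ge1$,
\begin{equation}\label{eq:comp}
\begin{aligned}
|u\circ\Phi_t|&\le Ce^{-\nu t},\\
|D^k(u\circ\Phi_t)|&\le C_ke^{-\nu t}\delta_t^{1/2-k}.
\end{aligned}
\end{equation}
The $\lambda$-integral of a nonnegative nonincreasing function is at most its Lebesgue integral. Therefore
\begin{equation}\label{eq:int}
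\begin{aligned}
\int e^{-\nu t}\delta_t^{-1/2}d\lambda&\le C,\\
\int e^{-\nu t}\delta_t^{-3/2}d\lambda&\le C\delta^{-1/2}.
\end{aligned}
\end{equation}
This proves (a).

For (b), let $t=j\eta$ and $\Theta_s=\Phi_t+s(T_\eta^j-\Phi_t)$ for $0\le s\le1$. By Lemma~\ref{le:domain}, $\Theta_s$ maps $\Omega$ into itself and $\delta\circ\Theta_s\ge c_0\delta_t/2$. Write
\[
u\circ T^j_\eta-u\circ\Phi_t=\int_0^1(Du\circ\Theta_s)(T_\eta^j-\Phi_t)\,ds .
\]
For $k\ge0$, the $k$-th derivative is at most $C_k\eta\min(1,t)e^{-\nu t}\delta_t^{-1/2-k}$. Since $\min(1,t)\le\delta_t$, the difference satisfies \eqref{eq:comp} with an extra factor $\eta$. Now use \eqref{eq:int}.

For (c), the commutator is $\eta\sum_j(F-F\circ\Phi_t)(u\circ\Phi_t)$ with $t=j\eta$. The first factor and its derivatives are $O(\min(1,t))$. So for $k=1,2,3$, the $k$-th derivative of a summand is at most $Ce^{-\nu t}\delta_t^{3/2-k}$. Again \eqref{eq:int} applies. \qed
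\end{pf}

\section{Deferred proofs from Section \ref{sec:main}}\label{app:proofs}

We keep the coordinates of Appendix~\ref{app:spaces}.

\subsection{Proof of Lemma \ref{le:metric}}
\begin{pf}
\emph{Step 1: an analytic solution of $gV=\nabla f$.} Let $u$ be analytic near $K$ with $u(0)=0$. The integral $Ju=\int_0^\infty u\circ\Phi_t\,dt$ converges uniformly on a complex neighborhood of $K$, and
\[
u=\partial_VJu=\sum_iV_i\,\partial_iJu .
\]
If $u=O(|x|^2)$, each $\partial_iJu$ vanishes at $0$, so the same formula applies to it. Since $\nabla f-V=O(|x|^2)$, we obtain analytic functions $\omega_{lij}=\omega_{lji}$ with
\[
\partial_lf-V_l=\sum_{i,j}\omega_{lij}V_iV_j .
\]
Symmetrizing as in [\cite{BM22}, Lemma 4.1], set
\[
(g_1)_{li}=I_{li}+\sum_j(\omega_{lij}+\omega_{ilj}-\omega_{jli})V_j .
\]
Then $g_1$ is symmetric, $g_1(0)=I$ and $g_1V=\nabla f$.

\emph{Step 2: positivity, and curvature at the origin.} Let
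\[
g_2=g_1+N(|V|^2I-VV^T).
\]
The added term, of a kind also used in [\cite{SSK24}], annihilates $V$ and is positive semidefinite. Away from $0$ its kernel is spanned by $V$, and $V^Tg_1V=\partial_Vf>0$. Near $0$, the matrix $g_1$ is already positive definite. By compactness, $g_2$ is a metric near $K$ for large $N$.

Up to $O(|x|^3)$, the added term is
\[
N\sum_{i<j}(h_ix_i\,dx_j-h_jx_j\,dx_i)^2 .
\]
It vanishes to second order at $0$, so it changes the curvature tensor there linearly. For orthonormal $X,Y$, the sectional curvature changes by
\[
-N\sum_{i<j}(h_i^2+h_ih_j+h_j^2)(X_iY_j-X_jY_i)^2 .
\]
Fix $N$ so large that the curvature at $0$ is negative. Then fix $0<s_0<b/4$ such that $g_2$ has negative curvature and $\Hess f>0$ on $\{f\le4s_0\}$.

\emph{Step 3: stretching the level sets.} We use a convex warping function, following the idea of \cite{BO69}. Let $\vartheta$ be smooth, equal to $0$ for $s\le s_0$ and to $1$ for $s\ge2s_0$. For large $\Lambda$, put $\sigma(s)=\vartheta(s)e^{\Lambda(s-3s_0)}$ and
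\begin{gather*}
g=g_2+\varrho\,\big((\partial_Vf)\,g_2-df\otimes df\big),\\
\varrho=(e^{2\sigma(f)}-1)/\partial_Vf .
\end{gather*}
This multiplies the metric of each level set by $e^{2\sigma(f)}$ and preserves $gV=\nabla f$. On $\{f\le2s_0\}$ we have $g\to g_2$ in $C^2$ as $\Lambda\to\infty$, so the curvature stays negative and $\Hess f$ stays positive.

On $\{f\ge2s_0\}$, write $p=\sigma'$. Then $\sigma=p/\Lambda$ and $\sigma''=\Lambda p$. Both metrics have the same $v=\|V\|$ and the same unit normal $\mathbf n=V/v$. The shape operators of the level sets are related by $\Pi=\Pi_2+vpI$.

Let $X,Y$ be $g_2$-orthonormal and tangent to a level set. We compare the curvature of $g_2$ in the frame $X,Y,\mathbf n$ with that of $g$ in the frame $e^{-\sigma}X,e^{-\sigma}Y,\mathbf n$. Put $\tau=g_2(\Pi_2X,X)+g_2(\Pi_2Y,Y)$. All implied constants are independent of $\Lambda$.
\begin{itemize}
\item By the Gauss equation, the curvature of the plane $X,Y$ changes by $-v^2p^2-vp\tau+O(\sigma)$.
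\item By the Codazzi equation, the mixed components change by $O(p+\sigma)$.
\item The operator $\mathrm{Rm}(\cdot,\mathbf n)\mathbf n$ equals $-v\,\partial_s\Pi-\Pi^2-v\Hess(1/v)$. Here $\partial_s=V/v^2$, and the Hessian is taken in the level set. So the curvature of the plane $X,\mathbf n$ changes by $-v^2(\Lambda p+p^2)+O(p+\sigma)$.
\end{itemize}
Every plane has an orthonormal basis $X,\ \cos\alpha\,Y+\sin\alpha\,\mathbf n$, with $\alpha=\pi/2$ if $n=2$. The curvatures of corresponding planes therefore satisfy
\begin{align*}
\sec_g\le{}&\sec_{g_2}-v^2p^2-p\,\big(v^2\Lambda\sin^2\alpha+v\tau\cos^2\alpha\big)\\
&+Cp\,\big(|\sin\alpha|+1/\Lambda\big).
\end{align*}
On $\{2s_0\le f\le4s_0\}$, we have $\sec_{g_2}<0$, and $\tau$ is bounded below by a positive constant. For large $\Lambda$, the terms linear in $p$ have a negative sum. On $\{f\ge4s_0\}$, we have $p\ge\Lambda$, and the right side is at most $C+Cp-v^2p^2<0$. Thus $g$ is negatively curved on $K$.

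In both regions $\Pi>0$, so $\Hess f$ is positive definite on $\ker df$ throughout $K$. By compactness,
\[
\Hess e^{Lf}=Le^{Lf}(\Hess f+L\,df\otimes df)
\]
is positive definite for large $L$. This property and negative curvature are stable under $C^2$-small changes of $g$. Replacing $\varrho$ by a $C^2$-close polynomial makes $g$ analytic and preserves $gV=\nabla f$. \qed
\end{pf}

\subsection{Two linear lemmas}

The first lemma shows that there are no resonances, whatever the eigenvalues $h_i>0$ are.

\begin{lemma}\label{le:res}
Let $Z$ be a homogeneous polynomial vector field of degree at least two. If $(DZ+DZ^T)Hx=0$ for all $x$, then $Z=0$.
\end{lemma}
\begin{pf}
Fix a multi-index $\beta$ with $|\beta|\ge3$, and let all indices range over its support. Let $z_l$ be the coefficient of $x^\beta/x_l$ in $Z_l$, and put $d_l=\beta\cdot h-2h_l$. The coefficient of $x^\beta/x_l$ in the $l$-th equation is
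\[
d_lz_l+\beta_l\sum_jh_jz_j=0 .
\]
This system has determinant
\[
\mathcal D=\prod_jd_j+\sum_l\beta_lh_l\prod_{j\ne l}d_j ,
\]
which is positive if all $d_j>0$.

Suppose that $d_l\le0$. Since $|\beta|\ge3$, this forces $\beta_l=1$. Then $s=\sum_{j\ne l}\beta_jh_j$ is larger than each $h_j$ with $j\ne l$. For these $j$,
\[
d_j=h_l+s-2h_j>h_l-s=-d_l\ge0 .
\]
Using $d_l+h_l=s$, we get
\[
\frac{\mathcal D}{\prod_{j\ne l}d_j}=\sum_{j\ne l}\beta_jh_j\Big(1+\frac{d_l}{d_j}\Big)>0 .
\]
So in all cases every $z_l$ vanishes. \qed
\end{pf}

Now let $g$ be the metric of Theorem~\ref{thm:exact}, so that $gV=\nabla f$. Let $Q(y',y)=\frac12\dist_g^2(y',y)$, which is analytic near the diagonal. We take $O$ so small that $g$ is invertible on $O$ and $Q$ is holomorphic near the diagonal of $O\times O$.

Let $\mathcal Y$ be the space of pairs $(R,r)$, where $R=O(|z|^2)$ is a vector field in $B^0$ and $r=O(|z|^3)$ is a function in $B^0$. Its norm is $\|R\|_0+\|r\|_0$. Let $\mathcal X_\eta$ be the space of pairs $(U,E)\in\mathcal Y$ with $E\in B^1$, with norm
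\[
\|U\|_0+\|E\|_0+\eta\|E\|_1 .
\]
With $\Psi=S_\eta U$, define $\mathcal L_\eta:\mathcal X_\eta\to\mathcal Y$ by
\[
\mathcal L_\eta(U,E)=\begin{pmatrix}gU+D\Psi^T\nabla f+Dg[\Psi]V+\eta\nabla E\\ E-\nabla f\cdot U-\frac12V^TDg[\Psi]V\end{pmatrix}.
\]

\begin{lemma}\label{le:inv}
For small $\eta$, the operator $\mathcal L_\eta$ is invertible and $\|\mathcal L_\eta^{-1}\|\le C$.
\end{lemma}
\begin{pf}
\emph{Step 1: the principal part.} Define
\[
\mathcal P_\eta(U,E)=\begin{pmatrix}gU+\nabla\big(S_\eta(\nabla f\cdot U)+\eta E\big)\\E-\nabla f\cdot U\end{pmatrix}.
\]
Let $\Delta u=(u-u\circ\Phi_\eta)/\eta$. On functions vanishing at $0$, the operator $\Delta$ is the inverse of $S_\eta+\eta$.

To solve $\mathcal P_\eta(U,E)=(R,r)$, put $y=\nabla f\cdot U$ and $q=S_\eta y+\eta E$. The second equation says $E=y+r$, so $y=\Delta(q-\eta r)$. The first says $U=g^{-1}(R-\nabla q)$, so $y=V\cdot R-\partial_Vq$. Hence
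\begin{gather}
(\partial_V+\Delta)q=V\cdot R+r-r\circ\Phi_\eta,\label{eq:q}\\
U=g^{-1}(R-\nabla q),\qquad E=\Delta q+r\circ\Phi_\eta .\label{eq:UE}
\end{gather}
Conversely, if $q(0)=0$ and $q$ solves \eqref{eq:q}, then substitution shows that \eqref{eq:UE} solves the system.

Let $N_t$ be a Poisson process of rate $1/\eta$. For $u\in B^0$ with $u(0)=0$, put $u_t=\mathbb E[u\circ\Phi_{t+\eta N_t}]$. Then
\[
\frac{d}{dt}u_t=-(\partial_V+\Delta)u_t .
\]
The operation $u\mapsto u_t$ commutes with $\partial_V+\Delta$, and $u_t$ decays exponentially. So the unique solution $q\in B^1$ of $(\partial_V+\Delta)q=u$ with $q(0)=0$ is
\[
q=\int_0^\infty u_t\,dt=\int u\circ\Phi_s\,d\lambda(s),
\]
where
\[
\lambda([0,s])=\int_0^\infty\mathbb P(t+\eta N_t\le s)\,dt\le s .
\]
By Lemma~\ref{le:avg}(a), the solution of \eqref{eq:q} satisfies $\|q\|_1\le C\|(R,r)\|$. It also satisfies $q=O(|z|^3)$.

This bounds $\|U\|_0$. The identity $\Delta q=\eta^{-1}\int_0^\eta(\partial_Vq)\circ\Phi_t\,dt$ bounds $\|E\|_0$. Finally,
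\[
\eta E=q-q\circ\Phi_\eta+\eta\,r\circ\Phi_\eta
\]
is bounded in $B^1$. For the last term, apply Lemma~\ref{le:avg}(a) to a mass $\eta$ at the point $\eta$. Thus $\mathcal P_\eta$ is invertible and $\|\mathcal P_\eta^{-1}\|\le C$.

\emph{Step 2: the remainder.} The operator $\mathcal K_\eta=\mathcal L_\eta-\mathcal P_\eta$ depends only on $U$. Its first component is
\[
\nabla\big(\nabla f\cdot S_\eta U-S_\eta(\nabla f\cdot U)\big)-\nabla^2f\,\Psi+Dg[\Psi]V,
\]
and its second is $-\frac12V^TDg[\Psi]V$. By Lemma~\ref{le:avg}(a,c), it is bounded from $B^0$ to $B^1$ uniformly in $\eta$. So it is compact as a map into $\mathcal Y$, and $\mathcal L_\eta$ is Fredholm of index zero. It remains to bound $\mathcal L_\eta$ from below, uniformly for small $\eta$.

\emph{Step 3: the lower bound.} If there is no such bound, there are $\eta_i\to0$ and unit vectors $(U_i,E_i)\in\mathcal X_{\eta_i}$ with $\mathcal L_{\eta_i}(U_i,E_i)\to0$. By Montel's theorem, we may assume that $U_i\to U$ locally uniformly. By \eqref{eq:comp}, the Riemann sums $S_{\eta_i}U_i$ converge locally uniformly to
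\[
\Psi=\int_0^\infty U\circ\Phi_t\,dt .
\]
We have $\partial_V\Psi=U$ and $\Psi=O(|z|^2)$. The $E_i$ are bounded, so $\eta_i\nabla E_i\to0$ locally uniformly. The first component of $\mathcal L_{\eta_i}(U_i,E_i)$ gives, in the limit,
\[
g\,D\Psi\,V+D\Psi^T\nabla f+Dg[\Psi]V=0 .
\]
If $\Psi\ne0$, its lowest-order homogeneous term $Z$ at the origin satisfies $(DZ+DZ^T)Hz=0$. This contradicts Lemma~\ref{le:res}. As $\Omega$ is connected, $\Psi=0$ and $U=0$.

Consequently $\mathcal K_{\eta_i}(U_i,E_i)\to0$ locally uniformly. This sequence is bounded in $B^1$, so it tends to zero in $\mathcal Y$. Then $\mathcal P_{\eta_i}(U_i,E_i)\to0$, which contradicts Step 1. \qed
\end{pf}

\subsection{Proof of Theorem \ref{thm:exact}}
\begin{pf}
Write $T=T_\eta$. The function
\[
\ell(y,u)=\eta^{-2}Q(y+\eta u,y)
\]
is holomorphic in $(\eta,y,u)$, including at $\eta=0$, and it is $O(|u|^2)$. For $y$ near $\overline\Omega$ and bounded $u$,
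\begin{gather*}
\ell=\tfrac12u^Tg(y)u+O(\eta),\\
P:=\nabla_u\ell-\eta\nabla_y\ell=g(y)u+O(\eta).
\end{gather*}

\emph{Step 1: the equation.} For a map $\varphi$ close to the identity, put $\psi=\varphi\circ T$ and $u=(\varphi-\psi)/\eta$. Since $\nabla_{y'}Q(y',y)=-g(y')\log_{y'}(y)$, the identity
\[
\log_\varphi(\psi)=-\eta\grad(f\circ\varphi^{-1})(\varphi)
\]
is equivalent to
\begin{equation}\label{eq:conj}
D\varphi^T\,\nabla_u\ell(\psi,u)=\nabla f .
\end{equation}
This is \eqref{eq:rgd} for the metric $\varphi^*g$. Because $D\varphi=D\psi+\eta Du$, the left side of \eqref{eq:conj} equals
\begin{equation}\label{eq:split}
D\psi^TP(\psi,u)+\eta\nabla[\ell(\psi,u)].
\end{equation}
We will treat $e=\ell(\psi,u)$ as a separate unknown, so that no derivative of $u$ appears.

\emph{Step 2: the unknowns.} Let $B=(I-DT(0))/\eta=H+O(\eta)$. The algorithm is symmetric, so $HB^{-1}=H(HB)^{-1}H$ is a symmetric matrix. Its positive square root $A=I+O(\eta)$ satisfies $A^TAB=H$. Put
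\begin{gather*}
\psi^0=AT=\mathrm{id}+O(\eta),\\
u^0=A(\mathrm{id}-T)/\eta=V+O(\eta),
\end{gather*}
where the errors are uniform near $\overline\Omega$. For $(U,E)\in\mathcal X_\eta$, set
\[
\varphi(z)=Az+\eta U(z)+\tilde S_\eta U(z),\quad e=\ell(\psi^0,u^0)+E .
\]
Then $\psi=\psi^0+\tilde S_\eta U$ and $u=u^0+U$. Define
\[
\mathcal F_\eta(U,E)=\begin{pmatrix}D\psi^TP(\psi,u)+\eta\nabla e-\nabla f\\e-\ell(\psi,u)\end{pmatrix}.
\]
By \eqref{eq:split}, a zero of $\mathcal F_\eta$ solves \eqref{eq:conj}.

\emph{Step 3: properties of $\mathcal F_\eta$.} By Lemma~\ref{le:avg}, the map $(U,E)\mapsto(\psi,D\psi,u,e,\eta\nabla e)$ is affine and bounded from $\mathcal X_\eta$ to $B^0$, uniformly in $\eta$. So on a ball of fixed radius, $\mathcal F_\eta$ is a smooth map into $B^0$ with uniformly bounded second derivative.

It takes values in $\mathcal Y$. Its second component is $O(|z|^3)$, since $\ell$ vanishes to second order at $(0,0)$, and $U$ and $\tilde S_\eta U$ are $O(|z|^2)$. By \eqref{eq:split}, its first component is then
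\[
(A^TAB-H)z+O(|z|^2)=O(|z|^2).
\]
Since $gV=\nabla f$, we have $\mathcal F_\eta(0)=O(\eta)$. Differentiating at $0$, and replacing $\tilde S_\eta$ by $S_\eta$ with Lemma~\ref{le:avg}(b), gives
\[
\|D\mathcal F_\eta(0)-\mathcal L_\eta\|=O(\eta).
\]

\emph{Step 4: the solution.} By Lemma~\ref{le:inv}, there is a constant $C_1$ such that, for small $\eta$, the map $\mathrm{id}-\mathcal L_\eta^{-1}\mathcal F_\eta$ is a contraction of the closed ball of radius $C_1\eta$ in $\mathcal X_\eta$. Its fixed point gives a solution $\varphi_\eta$ of \eqref{eq:conj}. This solution is real at real points, and $\varphi_\eta=\mathrm{id}+O(\eta)$ uniformly on $\Omega$.

Let $W$ be a real neighborhood of $K$ with compact closure in $\Omega$. By Cauchy's estimates, $\varphi_\eta=\mathrm{id}+O(\eta)$ in every $C^k$ norm near $\overline W$. So $\varphi_\eta$ embeds $W$ for small $\eta$. For $x\in K$, the geodesic from $\varphi_\eta(x)$ to $\varphi_\eta(T(x))$ has length $O(\eta)$ and thus lies in $\varphi_\eta(W)$. Pulling it back gives \eqref{eq:rgd} for $g_\eta=\varphi_\eta^*g$. \qed
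\end{pf}

\section{Application to standard algorithms}\label{app:ex}

Assume that $H$ is positive definite and that $x^*$ is the only critical point of $f$ in $K$. Let $g$ be an analytic metric, and put $G=g(x^*)$. Any algorithm that fixes $x^*$ and has direction field $\grad f$ satisfies \eqref{eq:lin}, by Taylor's formula. If $DT_\eta(x^*)$ is a power series in $G^{-1}H$ with scalar coefficients, the algorithm is symmetric. Theorems~\ref{thm:exact} and~\ref{thm:main} therefore apply to:
\begin{itemize}
\item gradient descent with any analytic retraction, including natural gradient descent, where $DT_\eta(x^*)=I-\eta G^{-1}H$;
\item mirror descent with an analytic potential whose Hessian $g$ is positive definite, which has the same Jacobian;
\item Bregman and Riemannian proximal steps, where $DT_\eta(x^*)=(I+\eta G^{-1}H)^{-1}$;
\item the time-$\eta$ map of the gradient flow and its consistent Runge--Kutta discretizations.
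\end{itemize}
For the eigenvalue problem we obtain the following.

\begin{tcolorbox}
\begin{prop}
Let $A$ be a symmetric matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and assume $\lambda_k>\lambda_{k+1}$. On the Grassmann manifold of $k$-planes, let $f=-\frac12\operatorname{tr}(X^TAX)$, where $X$ is an orthonormal basis. Let $K'$ be a compact set of planes that project isomorphically onto the dominant eigenspace. For small $\eta$, subspace iteration with $I+\eta A$ is Riemannian gradient descent for $f$ on $K'$, in a metric isometric to the standard one on an open set.
\end{prop}
\end{tcolorbox}
\begin{pf}
The direction field is $-(I-XX^T)AX$, which is the gradient of $f$ for the standard metric. Its descent flow is $\operatorname{span}X\mapsto\operatorname{span}e^{tA}X$. This flow carries every point of $K'$ to the dominant eigenspace $x^*$. The eigenvectors of $A$ give a basis of the tangent space at $x^*$, indexed by $i\le k<j$. In this basis $H$ and $DT_\eta(x^*)$ are diagonal, with entries $\lambda_i-\lambda_j>0$ and $(1+\eta\lambda_j)/(1+\eta\lambda_i)$. So the algorithm is symmetric and Theorem~\ref{thm:exact} applies. \qed
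\end{pf}

\begin{remark}
Both parts of the symmetry condition can fail for linearly convergent algorithms. The iteration $x\mapsto(1-\eta)x$ for $f(x)=x^4$ has $H=0$. One sweep of cyclic coordinate descent has
\[
DT_\eta(x^*)=I-\eta(I+\eta H_{<})^{-1}H,
\]
where $H_<$ is the strictly lower triangular part of $H$. If $H$ is positive definite and not diagonal, then $H\,DT_\eta(x^*)$ is not symmetric. In that case no metric makes this method Riemannian gradient descent for $f$ near $x^*$.
\end{remark}

\end{document}
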